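# Tradeoff-Free Off-Policy Interval Estimation: A Short Proof with Sharp Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main guarantee of Zhou, Li, Zhu and Qu for off-policy confidence intervals (CIs). It asserts that their neutral and pessimistic intervals cover the policy value under arbitrarily dependent data, with deviations free of the complexity of the weight class. We give a self-contained proof of about one page. A single convexity inequality reduces both intervals to Hoeffding's scalar lemma, so no vector concentration theorem, variance analysis or Lagrangian duality is needed. Two features of the printed guarantee are false, and we determine how far it holds. The printed neutral deviation is valid exactly for discount factors $\gamma\le(\sqrt5-1)/2$, and we prove a sharp deviation for every $\gamma$. The printed pessimistic deviation is valid for each weight function, even after being halved, but not for all weight functions simultaneously. We prove the simultaneous statement with an additional term and show that this term cannot be reduced.

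## 1. Introduction

Off-policy evaluation asks for the value of a target policy when the only available data were generated by other policies. When decisions depend on the answer, one needs an interval with finite-sample coverage. Logged transitions are rarely independent, so the coverage should not rest on mixing conditions.

Many methods reweight the observed rewards by marginalized importance weights [8, 13]. Jiang and Huang [4] built from this idea a population interval that tolerates misspecified weights. Feng et al. [1] obtained finite-sample intervals for dependent data by applying Pinelis' inequality to a kernel Bellman loss. Zhou et al. [14] added a discriminator that penalizes distributional shift. Their central claim is that the resulting intervals are *tradeoff-free*: the sampling deviation involves no complexity measure of the weight class. We take this claim as their main theorem. It consists of Theorems 4.1 and 4.2 of [14], together with Theorems 3.2 and 3.4, which they instantiate.

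The existing arguments are indirect. For the neutral interval, [14] invokes a Bernstein-type inequality of Pinelis [11]. Its proof differentiates a function of the norm twice, estimates a Taylor remainder and bounds the resulting moments. The Hoeffding-type inequality used in [1] now has an elementary proof, due to Juškevičius and Šileikis [5]. However, that inequality uses the magnitude of the increments and not their range, which loses a factor of two in the leading constant. For the pessimistic interval, the argument outlined in the main text of [14] solves a dual problem, builds a pseudo estimator and applies supermartingale concentration.

We make three contributions. First, we prove the neutral guarantee from first principles. Each martingale increment is a scalar noise times a vector that is known before the noise is drawn. For such increments, one use of convexity transfers the scalar Hoeffding bound to the norm without loss.

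Second, we obtain the pessimistic guarantee from the one-dimensional case of the same lemma. A tangent line to the discriminator replaces the entire duality argument.

Third, we show that the parts of the printed guarantee that we do not prove are false. These are the neutral constant for large $\gamma$ and the pessimistic guarantee after optimization over an arbitrary weight class. In each case we prove a sharp replacement.

Section 2 introduces the model and the intervals. Section 3 states the key lemma and the main theorem. Section 4 establishes their limits, and Section 5 closes with a discussion. Appendix A contains the complete proof of the main theorem, and Appendix B verifies the counterexamples.

## 2. Preliminaries

### 2.1. Markov Decision Process

Consider a Markov decision process (MDP) with transition kernel $P$, bounded reward function $r$, discount factor $\gamma\in[0,1)$ and initial state $s^0$. For a target policy $\pi$, write $q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}q(s,a)$. The action-value function satisfies
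$$q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}q^\pi(s',\pi),$$
and the policy value is $J=q^\pi(s^0,\pi)$. We denote the normalized discounted visitation of $\pi$ by $d^\pi$. All functions and kernels are measurable.

We use the usual normalization $0\le q^\pi\le\bar V$. Only the upper bound is printed in [14], but a lower bound is indispensable: subtracting a constant from the rewards lowers $\sup q^\pi$ and leaves the noise unchanged.

The data are $(s_i,a_i,r_i,s_i')_{i=1}^n$. Put $x_i=(s_i,a_i)$, and let $\mathcal F_i$ be generated by $x_i$ and the first $i-1$ transitions. As in [14], the only sampling condition is
$$r_i=r(x_i),\qquad s_i'\mid\mathcal F_i\sim P(\cdot\mid x_i).\tag{1}$$
A sequence is *predictable* if its $i$th term is $\mathcal F_i$-measurable.

Define the Bellman residuals and their range by
$$e_i=r_i+\gamma q^\pi(s_i',\pi)-q^\pi(x_i),\qquad \ell=\gamma\bar V.$$
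Given $\mathcal F_i$, the residual $e_i$ has mean zero and lies in a predictable interval of length $\ell$. Hoeffding's lemma [3] therefore gives
$$\mathbb E[\exp(\theta e_i)\mid\mathcal F_i]\le\exp(\theta^2\ell^2/8)\qquad\text{for all }\theta\in\mathbb R.\tag{2}$$
Indeed, the logarithm of the left side and its derivative vanish at $\theta=0$. Its second derivative is the variance of a law on that interval, so it is at most $\ell^2/4$.

### 2.2. Discriminator and Interval Estimators

**Definition 2.1** ([14]). Fix $C\ge1$. A *discriminator* is a differentiable, $M$-strongly convex function $\mathbb G:[0,\infty)\to[0,\infty)$ with $\mathbb G(1)=0$, such that $\mathbb G\le c_1$ and $|\mathbb G'|\le c_2$ on $[0,C]$.

In particular, $\mathbb G'$ increases continuously from $0$ to $\infty$ on $[1,\infty)$.

Let $\mathcal Q$ be a class of bounded functions. For weights $w=(w_1,\dots,w_n)$, set
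$$F(w,q)=q(s^0,\pi)+\sum_{i=1}^n\frac{w_i\{r_i+\gamma q(s_i',\pi)-q(x_i)\}}{n(1-\gamma)},\qquad \xi_n(w)=\sum_{i=1}^n\frac{\mathbb G(w_i)}{n(1-\gamma)}.$$
A function $\tau$ is identified with the weights $w_i=\tau(x_i)$. The intervals of [14] have endpoints
$$J^-(w)=\inf_{q\in\mathcal Q}F(w,q)-\lambda\xi_n(w)-\sigma^L,\qquad J^+(w)=\sup_{q\in\mathcal Q}F(w,q)+\sigma^U.$$
The *neutral* CI omits the penalty ($\lambda=0$) and has $\sigma^L=\sigma^U=\sigma_n$. The *pessimistic* CI has $\lambda>0$. Our $\lambda$ is written $\lambda^-$ in [14].

## 3. Tradeoff-Free Confidence Interval Estimation

In this section, we first bound predictably weighted sums of Bellman residuals. We then apply this bound to both intervals. Every deviation is expressed through
$$\rho_n(\delta)=\frac{\gamma\bar V}{1-\gamma}\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad\delta\in(0,1).$$

### 3.1. Statistical Uncertainty Quantification

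**Lemma 3.1.** *Let $z_1,\dots,z_n$ be predictable vectors in a real Hilbert space, with $\|z_i\|\le B$ for a constant $B$. With probability at least $1-\delta$,*
$$\Big\|\sum_{i=1}^n\frac{e_iz_i}{n(1-\gamma)}\Big\|\le B\rho_n(\delta).$$

The proof rests on the following inequality. For any vectors $y,z$ with $\|z\|\le1$, there is $p\in[0,1]$ such that
$$\cosh\|y+tz\|\le p\cosh(\|y\|+t)+(1-p)\cosh(\|y\|-t)\quad\text{for all }t\in\mathbb R.\tag{3}$$
Since $p$ does not depend on $t$, the right side is a fixed positive combination of $\exp(t)$ and $\exp(-t)$. The scalar bound (2) thus applies to it directly.

**Remark 3.1.** The potential $\cosh\|\cdot\|$ is the one used by Pinelis [11]. Reductions to low dimension go back to Kallenberg and Sztencel [6], and comparisons with collinear steps are familiar in online learning [10]. The closest argument is Lemma 6 of [5], whose proof obtains the same chord bound for a wider class of functions by differentiation. We claim no novelty for that bound. The simplification comes from keeping the direction $z$ fixed and averaging only over the scalar noise. Increments of this product form are also studied in [9], through Pinelis' inequality and exponential moments of $|e_i|$.

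### 3.2. Neutral and Pessimistic Confidence Intervals

For $\lambda>0$, define
$$C^\star=(\mathbb G')^{-1}\big(\min\{\bar V/\lambda,c_2\}\big),\qquad\beta=\frac{\ell}{2\lambda M},\qquad\Delta=\frac{\ell^2}{8\lambda M(1-\gamma)}.$$
The constant $C^\star\ge1$ is the one in [14, Theorem 4.2].

**Theorem 3.1** (Tradeoff-free coverage). *Assume (1) and $q^\pi\in\mathcal Q$.*

*(a) Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel with $K(x,x)\le\bar K$, and let $\Omega=\{\tau:\|\tau\|_{\mathcal H}^2\le C_K\}$. With probability at least $1-\delta$, the neutral CI with*
$$\sigma_n=\sqrt{\bar KC_K}\,\rho_n(\delta)$$
*contains $J$ simultaneously for all $\tau\in\Omega$.*

*(b) Let $w$ be predictable with values in $[0,C]$, for example $w_i=\tau(x_i)$ for any fixed $\tau$ with values in $[0,C]$. The pessimistic CI with*
$$\sigma^L=C^\star\rho_n(\delta/2),\qquad\sigma^U=C\rho_n(\delta/2)$$
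*contains $J$ with probability at least $1-\delta$. Each endpoint fails with probability at most $\delta/2$.*

*(c) With probability at least $1-\delta/2$, the pessimistic lower endpoint with*
$$\sigma^L=(1+\beta)\rho_n(\delta/2)+\Delta$$
*satisfies $J^-(w)\le J$ simultaneously for all $w\in[0,\infty)^n$.*

We now compare these deviations with the printed ones. Theorem 4.1 of [14] uses
$$\varepsilon_n^K=\bar V\sqrt{\bar KC_K}\left\{\sqrt{\frac{\ln(2/\delta)}{2n(1-\gamma)}}+\frac{2\ln(2/\delta)}{3n(1-\gamma)}\right\}.\tag{4}$$
The constant $C_K$ is introduced there as a radius, but homogeneity requires it to be the squared radius in (4). The two readings agree at $C_K=1$, the value used in [14, Corollary 4.1].

Our $\sigma_n$ equals $\gamma/\sqrt{1-\gamma}$ times the first term of (4). Part (a) therefore proves the printed guarantee whenever $\gamma\le(\sqrt5-1)/2$. For larger $\gamma$ the printed guarantee is false, by Proposition 4.1. The cause may be a misprint of $(1-\gamma)^2$ under the square root. With that correction, part (a) implies the guarantee for every $\gamma$, gains a factor $\gamma$ and removes the second term.

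Theorem 4.2 of [14] uses
$$\sigma_n^L=\frac{C^\star\bar V+\lambda\mathbb G(C^\star)}{1-\gamma}\sqrt{\frac{2\ln(4/\delta)}{n}},\tag{5}$$
which is at least twice the lower deviation in part (b). Hence (5) is valid for each member of an arbitrary class $\Omega$ of $[0,C]$-valued weights. As in [14], this lower endpoint may be paired with the kernel upper endpoint from part (a), taken at level $\delta/2$. However, [14] also optimizes the lower endpoint over $\Omega$, which requires simultaneous validity. That reading of (5) is false, by Proposition 4.2, and part (c) is its correction.

**Remark 3.2.** Part (b) permits learned weights. One may take $w_i=\widehat\tau_i(x_i)$, where $\widehat\tau_i$ is any $[0,C]$-valued function fitted to the first $i-1$ transitions. Li and Jiang [7] use a related restriction on the weights to obtain dimension-free bounds in finite-horizon problems.

### 3.3. Finite Sample Bound

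To control the length, we use Assumption 2 of [14]. It asks for a weight function $\tau^*\in\Omega$, with values in $[0,C]$, such that
$$\sup_{q\in\mathcal Q}\Big|\frac1n\sum_{i=1}^n\tau^*(x_i)\{r_i+\gamma q(s_i',\pi)-q(x_i)\}-\mathbb E_{d^\pi}[r+\gamma q(s',\pi)-q(s,a)]\Big|\le\eta_n,\tag{6}$$
where $\eta_n$ is of order $c_0n^{-1/(1+\nu)}$.

**Corollary 3.1.** *Whenever (6) holds,*
$$J-\sup_{\tau\in\Omega}J^-(\tau)\le\frac{\eta_n+\lambda c_1}{1-\gamma}+\sigma^L,\qquad\inf_{\tau\in\Omega}J^+(\tau)-J\le\frac{\eta_n}{1-\gamma}+\sigma^U.$$

These are the length bounds of [14, Theorems 6.1 and 6.2], with the deviations left as parameters. In particular, the optimized neutral CI of Theorem 3.1(a) is valid and has length at most $2\eta_n/(1-\gamma)+2\sqrt{\bar KC_K}\rho_n(\delta)$.

## 4. Limits of the Tradeoff-Free Guarantee

In this section, we show that our two departures from the printed guarantee are necessary. None of these results is used to prove Theorem 3.1. We take $\gamma\in(0,1)$ and $\bar V>0$.

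### 4.1. Sharpness of the Deviations

One MDP with a single action serves for both intervals. Its states are the interval $[0,1]$, which contains $s^0$, and two absorbing states $u_0,u_1$ with rewards $0$ and $(1-\gamma)\bar V$. Each state in $[0,1]$ has reward zero and moves to $u_0$ or $u_1$ with equal probability. We sample only states in $[0,1]$ and take $\mathcal Q=\{q^\pi\}$.

**Proposition 4.1.** *Take $K\equiv1$, $\bar K=C_K=1$ and $\tau\equiv1$. If $\sigma_n/\rho_n(\delta)\to\kappa$, the coverage of the neutral CI converges to*
$$2\Phi\big(\kappa\sqrt{2\ln(2/\delta)}\big)-1,$$
*where $\Phi$ is the standard normal distribution function. For each $\kappa<1$, this limit is below $1-\delta$ when $\delta$ is small enough.*

The constant in Theorem 3.1(a) is therefore optimal. The printed deviation (4) has $\kappa=\sqrt{1-\gamma}/\gamma$, which is below one exactly when $\gamma>(\sqrt5-1)/2$. At $\gamma=0.95$ and $\delta=0.05$, its limiting coverage in this example is about $0.48$.

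**Proposition 4.2.** *Take $\mathbb G(w)=M(w-1)^2/2$, $C=2$ and a fixed $\lambda\ge0$. Put $h=\min\{1,\beta\}$, with $h=1$ if $\lambda=0$. There are a class $\Omega$ of pseudo-dimension one, a sampling scheme satisfying (1), and data-dependent $\widehat\tau_n\in\Omega$ such that, almost surely,*
$$J^-(\widehat\tau_n)+\sigma^L-J\longrightarrow\frac{h\ell-\lambda Mh^2}{2(1-\gamma)}>0.$$
*If $\lambda>0$ and $\beta\le1$, the limit equals $\Delta$.*

Consequently, any deviation that tends to zero, including (5), gives the optimized interval a limiting coverage of zero. The term $\Delta$ in Theorem 3.1(c) cannot in general be lowered. The case $\lambda=0$ shows that the pseudo-dimension deviation of [14, Theorem 3.3] also fails to hold simultaneously under (1). For a fixed $\tau$ that deviation is valid, because Lemma 3.1 gives the smaller deviation $C\rho_n(\delta)$. The construction is the standard bisection example for thresholds; see [12].

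**Remark 4.1.** The gap in the original argument is one of direction. Lemma 4.1 of [14] shows that the summands of the maximized statistic have *nonnegative* conditional means. This controls the lower tail of their sum, whereas coverage needs the upper tail. The term $\Delta$ accounts for the positive drift.

### 4.2. A Barrier for Arbitrary Estimators

A different estimator cannot recover the printed guarantee either. We show this by adapting the planted-subset construction of Foster et al. [2].

**Proposition 4.3.** *For every $n$ and $\delta\in(0,1/2)$, there are a sampling distribution $\mu$, a two-element class $\mathcal Q$, and a family of finite MDPs with $q^\pi\in\mathcal Q$ and $d^\pi\le4\mu$, for which the following holds. Let $\widehat J$ be a statistic of $n$ independent transitions sampled from $\mu$. If $\Pr(\widehat J\le J)\ge1-\delta$ throughout the family, then some member satisfies*
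$$\Pr\big(J-\widehat J\ge\gamma^2\bar V/3\big)\ge1-2\delta.$$

In this family, let $\Omega$ consist of all $[0,4]$-valued functions. By Hoeffding's inequality for the two elements of $\mathcal Q$, the weight $\tau^*=d^\pi/\mu$ satisfies (6) with probability at least $1-\delta$, with $\eta_n=8\bar V\sqrt{\ln(4/\delta)/(2n)}$. Thus no lower confidence bound can be both valid and accurate to $O(\eta_n+n^{-1/2})$ uniformly over weight classes.

## 5. Discussion

The valid content of the tradeoff-free guarantee follows from one concentration lemma, applied to three predictable sequences. Kernel sections give the neutral interval, clipped weights give the pessimistic interval, and a linearized square gives its simultaneous version. We have not examined the error-robustness and optimization results of [14, Theorems 6.3–6.5]. It remains to understand when the sequentially fitted weights of Remark 3.2 also yield short intervals. Proposition 4.3 shows that some structural assumption will be needed.

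## Appendix A. Proofs of the Main Results

### A.1. Proof of Lemma 3.1

The claim is trivial if $B\ell=0$, so we rescale to $B=1$ and assume $\ell>0$.

Let $\|z\|\le1$. By Cauchy–Schwarz, $\langle y,z\rangle=(2p-1)\|y\|$ for some $p\in[0,1]$, where we take $p=1/2$ if $y=0$. For every real $t$,
$$\|y+tz\|^2\le\|y\|^2+2t(2p-1)\|y\|+t^2=p(\|y\|+t)^2+(1-p)(\|y\|-t)^2.$$
The function $v\mapsto\cosh\sqrt v=\sum_{k\ge0}v^k/(2k)!$ is increasing and convex on $[0,\infty)$. Applying it gives (3).

Put $S_i=\sum_{j\le i}e_jz_j$ and fix $\theta>0$. Use (3) with $y=\theta S_{i-1}$, $z=z_i$ and $t=\theta e_i$. Both $\|y\|$ and $p$ are $\mathcal F_i$-measurable. Expanding each $\cosh$ on the right into exponentials and applying (2), we get
$$\mathbb E[\cosh(\theta\|S_i\|)\mid\mathcal F_i]\le\exp(\theta^2\ell^2/8)\cosh(\theta\|S_{i-1}\|).$$
Iteration and Markov's inequality give, for $v>0$,
$$\Pr(\|S_n\|>v)\le2\exp(-\theta v+n\theta^2\ell^2/8).$$
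The right side equals $\delta$ when $\theta=4v/(n\ell^2)$ and $v=\ell\sqrt{n\ln(2/\delta)/2}=n(1-\gamma)\rho_n(\delta)$. ∎

### A.2. Proof of Theorem 3.1

Let $Z(w)=\sum_iw_ie_i/\{n(1-\gamma)\}$. By definition, $F(w,q^\pi)=J+Z(w)$. Since $q^\pi\in\mathcal Q$,
$$J^-(w)\le J+Z(w)-\lambda\xi_n(w)-\sigma^L,\qquad J^+(w)\ge J+Z(w)+\sigma^U.\tag{7}$$
It therefore suffices to show that $Z(w)-\lambda\xi_n(w)\le\sigma^L$ for the lower endpoint, and that $-Z(w)\le\sigma^U$ for the upper one. This observation also proves Theorems 3.2 and 3.4 of [14].

*(a)* Take $z_i=K(x_i,\cdot)$, so that $\|z_i\|\le\sqrt{\bar K}$ and $\tau(x_i)=\langle\tau,z_i\rangle$. By Cauchy–Schwarz and Lemma 3.1, $\sup_{\tau\in\Omega}|Z(\tau)|\le\sqrt{\bar KC_K}\rho_n(\delta)$ with probability at least $1-\delta$.

*(b)* Take $z_i=\min\{w_i,C^\star\}$. We claim that
$$w_ie_i-\lambda\mathbb G(w_i)\le z_ie_i.$$
If $w_i\le C^\star$, this holds because $\mathbb G\ge0$. Otherwise $\mathbb G'(C^\star)<\mathbb G'(w_i)\le c_2$, which forces $\mathbb G'(C^\star)=\bar V/\lambda$. The tangent line at $C^\star$ then gives
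$$\lambda\mathbb G(w_i)\ge\bar V(w_i-C^\star)\ge e_i(w_i-C^\star),$$
proving the claim. Summing over $i$ yields $Z(w)-\lambda\xi_n(w)\le Z(z)$. Apply Lemma 3.1 in $\mathbb R$ at level $\delta/2$, to $z$ for the lower endpoint and to $w$ for the upper endpoint.

*(c)* Let $m_i$ be the midpoint of the predictable interval of length $\ell$ that contains $e_i$. That interval contains zero, so $|m_i|\le\ell/2$. Also, $(e_i-m_i)^2\le\ell^2/4$ implies $e_i^2\le2m_ie_i+\ell^2/4$. Strong convexity gives $\mathbb G(w_i)\ge M(w_i-1)^2/2$. Completing the square, we obtain for every $w_i\ge0$
$$w_ie_i-\lambda\mathbb G(w_i)\le e_i+\frac{e_i^2}{2\lambda M}\le\Big(1+\frac{m_i}{\lambda M}\Big)e_i+(1-\gamma)\Delta.$$
The sequence $z_i=1+m_i/(\lambda M)$ is predictable, does not depend on $w$, and satisfies $|z_i|\le1+\beta$. Sum over $i$ and apply Lemma 3.1 at level $\delta/2$. ∎

### A.3. Proof of Corollary 3.1

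Telescoping along a trajectory of $\pi$ gives
$$\mathbb E_{d^\pi}[r+\gamma q(s',\pi)-q(s,a)]=(1-\gamma)\{J-q(s^0,\pi)\}.$$
Hence (6) says that $|F(\tau^*,q)-J|\le\eta_n/(1-\gamma)$ for every $q\in\mathcal Q$. Evaluate both endpoints at $\tau^*$ and use $\xi_n(\tau^*)\le c_1/(1-\gamma)$. ∎

## Appendix B. Proofs of the Sharpness Results

In the MDP of Section 4.1, $e_i=\ell\zeta_i/2$, where the $\zeta_i$ are independent uniform signs. Since $\mathcal Q=\{q^\pi\}$, both inequalities in (7) are equalities.

### B.1. Proof of Proposition 4.1

The interval covers $J$ exactly when
$$\Big|n^{-1/2}\sum_i\zeta_i\Big|\le\frac{\sigma_n}{\rho_n(\delta)}\sqrt{2\ln(2/\delta)}.$$
The central limit theorem gives the stated limit. As $\delta\to0$, the limiting failure probability is $\delta^{\kappa^2+o(1)}$, which eventually exceeds $\delta$ if $\kappa<1$. ∎

### B.2. Proof of Proposition 4.2

Let $\Omega$ consist of the functions $\tau_t(s)=1+h\operatorname{sgn}(t-s)$ for $t\in[0,1]$, extended by the value $1$ at $u_0$ and $u_1$. This class is totally ordered pointwise, so its pseudo-dimension is one.

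Set $s_1=1/2$ and $s_{i+1}=s_i+2^{-i-1}\zeta_i$. Each state depends only on earlier transitions, so (1) holds. For $i\le n$, the difference $s_{n+1}-s_i=\sum_{j=i}^n2^{-j-1}\zeta_j$ has sign $\zeta_i$. Thus $\widehat\tau_n=\tau_{s_{n+1}}$ satisfies $\widehat\tau_n(s_i)=1+h\zeta_i$, and
$$Z(\widehat\tau_n)-\lambda\xi_n(\widehat\tau_n)=\frac{\ell n^{-1}\sum_i\zeta_i+h\ell-\lambda Mh^2}{2(1-\gamma)}.$$
The strong law of large numbers gives the limit. It is positive because $\lambda Mh\le\ell/2$, and it equals $\Delta$ when $h=\beta$. ∎

### B.3. Proof of Proposition 4.3

*Construction.* Choose an integer $N\ge n^2/\delta$ and put $X=\{1,\dots,2N\}$. There is one action. The states are $s^0$, the elements of $X$, and three absorbing states $u_0,u_1,u_*$. An MDP is indexed by $b\in\{0,1\}$ and a subset $I\subset X$ of size $N$.

- The rewards at $u_0,u_1,u_*$ are $(1-\gamma)\bar V$ times $0,1,b$, respectively. All other rewards vanish.
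- The state $s^0$ moves to a uniform element of $I$.
- A state $x\in X$ moves to $u_{1-b}$ with probability $1/3$. Otherwise it moves to $u_b$ if $x\in I$, and to $u_*$ if $x\notin I$.

Every $x\in X$ has value $\gamma\bar V(1+b)/3$. Hence $q^\pi$ depends only on $b$, which defines the two-element class $\mathcal Q$, and $J=\gamma^2\bar V(1+b)/3$.

Let $\mu$ give mass $1/4$ to each of $s^0,u_0,u_1$, and mass $1/(8N)$ to each element of $X$. The visitation $d^\pi$ vanishes at $u_*$ and is at most $\gamma(1-\gamma)/N$ at each element of $X$. Therefore $d^\pi\le4\mu$.

*Indistinguishability.* Draw $I$ uniformly at random. Each observed transition contains at most one element of $X$, which we call its label. With the labels erased, the data have the same law for both values of $b$. Indeed, the reward at $u_*$ is never observed, and a transition from $X$ ends at each absorbing state with probability $1/3$.

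Now condition on the erased data and on the indicators of which labels lie in $I$. Their joint law does not depend on $I$, so $I$ remains uniform. Given $I$, the labels are independent and uniform on $I$ or on $X\setminus I$, as indicated. Drawing them without replacement changes the law by at most $\binom n2/N$ in total variation.

After this change and averaging over $I$, permutation symmetry makes the labels a uniform sequence of distinct elements of $X$, whatever the indicators. The modified data therefore have the same law for $b=0$ and $b=1$. It follows that the original mixtures are within total variation $n^2/N\le\delta$ of each other.

*Conclusion.* The event $\{\widehat J\le\gamma^2\bar V/3\}$ has probability at least $1-\delta$ under the mixture with $b=0$. It thus has probability at least $1-2\delta$ under the mixture with $b=1$, and hence for some fixed $I$ with $b=1$. For that MDP, $J=2\gamma^2\bar V/3$. ∎
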